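# Low-rank Sign Models for Binary Matrices and Their Polynomial-time Prediction Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a partially observed binary matrix, with the best sign pattern of a rank-$r$ matrix as the benchmark. No margin, entry bound or link function is assumed. With $d$ observations per row, exhaustive search has long been known to achieve excess misclassification risk $d^{-1/2}$, up to a logarithmic factor. We ask what can be achieved in polynomial time. First, we show that a single convex program attains $d^{-1/r}$ for every $r\ge3$. Second, we prove that low-degree polynomial estimators cannot improve this exponent when $d\le n^{r/(2r-2)}$, and that they remain polynomially suboptimal at all higher densities. A statistical-computational gap thus opens exactly at rank three, where it is present even if the model is well specified. Third, under a sparse LPN conjecture from cryptography, we show that the best exponent over all polynomial-time algorithms is of order $1/r$ when $d$ is a fixed fractional power of $n$.

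## 1 Introduction

*Binary matrices* record which users like which items, which legislators support which bills, and which vertices of a network are linked. A standard way to model them is to give each row and column a low-dimensional latent position and to let these positions decide the more likely outcome. This idea underlies latent space network models (Hoff et al., 2002), collaborative prediction (Srebro et al., 2004), one-bit matrix completion (Davenport et al., 2014) and nonparametric completion through sign series (Lee and Wang, 2021).

The statistical side of the prediction problem is well understood. Srebro et al. (2004) observed that $n\times n$ matrices of rank $r$ have only $\exp\{O(rn\log n)\}$ sign patterns. Hence about $rn\log n/\varepsilon^2$ observed entries suffice to predict within $\varepsilon$ of the best pattern, whatever the labels are. Their estimator minimizes the training error over these patterns. This is intractable, since even recognizing a rank-three pattern is NP-hard (see Bhangale and Kopparty, 2015). A predictor need not have low rank, however, so neither this fact nor the hardness results of Hardt et al. (2014) rule out an efficient method with the same guarantee. This paper investigates whether such a method exists.

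Efficient methods have so far needed more than a low-rank sign pattern. Trace-norm and max-norm classifiers require a margin (Srebro and Shraibman, 2005), or require the sign matrix itself to have low rank (Alquier et al., 2019). Likelihood methods require bounded entries and a known monotone link (Cai and Zhou, 2013; Davenport et al., 2014). For rankings, which are rank-two patterns, Hazan et al. (2012) removed these conditions at a logarithmic cost. Their argument uses a small factorization norm, and this norm can be polynomially large already at rank three (Hatami et al., 2022). Computational gaps are known for other problems, including sparse halfspaces (Daniely et al., 2013), planted dense cycles (Mao et al., 2023) and graphon estimation (Luo and Gao, 2024). To our knowledge, the question has remained open for sign patterns of any fixed rank $r\ge3$.

We find that the relevant sample size for efficient methods is $n/\varepsilon^{r}$. The difficult entries lie in a slab of width $\varepsilon$ around the decision boundary. Labels in this slab can carry signal energy $\varepsilon$ spread over $\varepsilon^{-(r-1)}$ singular directions. Each direction then has energy $\varepsilon^r$, and it rises above the sampling noise only when a row contains $\varepsilon^{-r}$ observations. Our main technical step is a moment bound showing that, in the sparse regime, no low-degree statistic finds this signal sooner than the singular vectors do.

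We make three contributions. First, a nuclear-norm penalized classifier reaches excess risk $\varepsilon$ from $O_r(n\varepsilon^{-r}+n\log n)$ entries, for all $r\ge3$ simultaneously. Second, we prove a matching lower bound, up to logarithmic factors, for estimators of polylogarithmic degree in the regime $d\le n^{r/(2r-2)}$. For $r=3,4$, the hard instance is a Gaussian latent space model whose Bayes classifier is a rank-$r$ sign pattern. Finally, since low-degree bounds concern a restricted class of algorithms, we give a reduction that applies to every polynomial-time algorithm. It determines the exponent up to a factor independent of $r$, conditionally on a cryptographic conjecture.

**Notation and Preliminaries.** We write $\|A\|$, $\|A\|_{\rm F}$, $\|A\|_*$ and $\|A\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms. For $n\times n$ matrices, $\langle A,B\rangle=n^{-2}\operatorname{tr}(A^\top B)$ is the *normalized* inner product. The positive constants $c_r,C_r$ depend only on $r$ and may change between occurrences. The *cycle rank* of a multigraph is its number of edges, minus its number of vertices, plus its number of connected components.

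## 2 Low-rank Sign Model

Let $P\in[-1,1]^{n\times n}$ be unknown, and let $L_{ij}\in\{\pm1\}$ be independent labels with $\mathbb EL_{ij}=P_{ij}$. Each entry belongs to the observed set $\Omega$ independently with known probability $p$. We see
$$Y_{ij}=L_{ij}\mathbf 1\{(i,j)\in\Omega\},$$
and $d=np$ is the expected number of observations per row.

A matrix $F\in[-1,1]^{n\times n}$ defines the classifier that predicts $+1$ at $(i,j)$ with probability $(1+F_{ij})/2$. Its error probability for a fresh label at a uniformly chosen entry is $(1-\langle F,P\rangle)/2$. The benchmark class is
$$\mathcal S_r=\{\operatorname{sign}(\Theta):\ \operatorname{rank}(\Theta)\le r,\ \Theta\text{ has no zero entry}\},$$
and the excess risk is
$$\mathcal E_r(F)=\tfrac12\Big(\max_{S\in\mathcal S_r}\langle S,P\rangle-\langle F,P\rangle\Big).\tag{1}$$

### 2.1 Agnostic collaborative prediction

Here nothing is assumed about $P$. Since $\log|\mathcal S_r|=O(rn\log n)$ (Srebro et al., 2004), Bernstein's inequality and a union bound show that the maximizer $\widehat S$ of $\langle S,Y\rangle$ over $\mathcal S_r$ satisfies
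$$\sup_P\mathbb E\,\mathcal E_r(\widehat S)=O\Big(\sqrt{r\log n/d}\Big).\tag{2}$$

### 2.2 Latent space model with a general link

We call $P$ *well specified at rank $r$* if some $S\in\mathcal S_r$ has $S_{ij}P_{ij}\ge0$ for all $i,j$. Then (1) is the excess over the Bayes risk. This holds whenever $P_{ij}=\psi(u_i^\top v_j)$, where $u_i,v_j\in\mathbb R^r$ and $\psi(t)$ has the sign of $t$. The logistic and probit models are examples, but $\psi$ need not be monotone.

## 3 Prediction by Nuclear-norm Penalization

We replace the search over $\mathcal S_r$ by a semidefinite program.

- *Step 1.* Set $\lambda=C_0\sqrt d$, where $C_0$ is a sufficiently large absolute constant.
- *Step 2.* Find a feasible $\widehat F$ whose value is within $1$ of
$$\max_{\|F\|_\infty\le1}\ \operatorname{tr}(F^\top Y)-\lambda\|F\|_*.\tag{3}$$
- *Step 3.* Predict with the classifier $\widehat F$.

The procedure runs in time polynomial in $n$ and does not use $r$. Since the hinge loss is linear on $[-1,1]$, program (3) is a penalized hinge-loss estimator of the kind studied by Alquier et al. (2019). What is new is its guarantee for $\mathcal S_r$, together with the evidence that this guarantee cannot be improved.

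## 4 Prediction Accuracy and Computational Limits

### 4.1 Error bound for the convex estimator

A member of $\mathcal S_r$ may have a large nuclear norm, but changing a few entries reduces it. The proof of the following lemma uses the chaining argument for halfspace discrepancy (Matoušek, 1999). All proofs are in Section 6.

**Lemma 1.** *Let $S\in\mathcal S_r$ and $\delta\in(0,1]$. There is a sign matrix $S'$ that differs from $S$ in at most $\delta n^2$ entries and satisfies*
$$\|S'\|_*\le\begin{cases}C_2\,n\log(2/\delta),&r=2,\\ C_r\,n\,\delta^{-(r-2)/2},&r\ge3.\end{cases}$$

**Theorem 1 (Error bound in polynomial time).** *Let $d\ge\max\{2,\log n\}$. For every $P$, with probability at least $1-1/n$,*
$$\mathcal E_2(\widehat F)\le\frac{C_2\log d}{\sqrt d}\qquad\text{and}\qquad\mathcal E_r(\widehat F)\le C_r\,d^{-1/r}\quad\text{for all }r\ge3.$$

At rank two this agrees with (2) up to logarithmic factors. From rank three onward, the two exponents differ.

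### 4.2 Lower bound for low-degree estimators

Given a prior on $P$, we call $F=F(Y)$ a *degree-$D$ estimator* if it satisfies two conditions:

- for each fixed $\Omega$, every $F_{ij}$ is a polynomial of degree at most $D$ in the observed labels;
- $\mathbb E\langle F,F\rangle\le1$.

The coefficients may depend arbitrarily on $\Omega$ and on the prior. The second condition relaxes $\|F\|_\infty\le1$, and we continue to use (1) for such $F$. This is the low-degree correlation framework of Schramm and Wein (2022). Failure at polylogarithmic degree is a standard form of evidence for computational hardness, although it does not imply hardness in general (Holmgren and Wein, 2021).

Fix $r\ge3$, put $\nu=(r-2)/2$, and let $M$ be the smallest odd integer with $M\ge\nu$. Define
$$\phi(\xi)=\frac{\xi^Me^{-\xi^2/2}}{\int_{\mathbb R}|t|^Me^{-t^2/2}\,dt},\qquad\psi(t)=\int_{\mathbb R}\phi(\xi)\sin(\xi t)\,d\xi.$$
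Then $|\psi|\le1$, and $\psi(t)$ equals $e^{-t^2/2}$ times a polynomial of degree $M$. For $r=3,4$ we have $\psi(t)=\sqrt{\pi/2}\;te^{-t^2/2}$.

Draw $s_i,t_j\in\mathbb R$ and $x_i,y_j\in\mathbb R^{r-2}$ with independent standard normal coordinates. For $a\in(0,1/2]$ and $q\ge1$, let
$$\Theta_{ij}=s_i+t_j+x_i^\top y_j,\qquad P_{ij}=a\,\psi(q\Theta_{ij}).\tag{4}$$
The matrix $\Theta$ has rank at most $r$. Oscillating weights on thin slabs are a classical device in discrepancy lower bounds (Chazelle et al., 1995), and a related construction appears in Hatami et al. (2022).

The next two lemmas say that this prior rewards a rank-$r$ classifier although all its low-order moments are small.

**Lemma 2.** *Under (4), if $q\ge C_r$, then $\mathbb E\langle\operatorname{sign}(\Theta),P\rangle\ge c_r\,a/q$.*

We view a multiset of entries as a bipartite multigraph on the rows and columns that it touches.

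**Lemma 3.** *Under (4), put $\sigma=aq^{-r/2}$ and $J=q^{r-1}$. There is a constant $K_r\ge1$ such that every multigraph $G$ with $m$ edges and cycle rank $g$ satisfies*
$$\Big|\mathbb E\prod_{f\in G}P_f\Big|\le(K_rm)^{\nu m}\,\sigma^mJ^g.$$

**Theorem 2 (Low-degree lower bound).** *Let $r\ge3$, $D\ge1$ and $C_r\le d\le n$, and put $N=D^{r+2}d$. There are $a$ and $q$ such that, under (4), every degree-$D$ estimator $F$ satisfies*
$$\mathbb E\,\mathcal E_r(F)\ \ge\ c_r\min\Big\{N^{-1/r},\ N^{-1/2}\,n^{\frac{r-2}{4r-4}}\Big\}-d^{-1/2}.$$

To read this bound, let $d$ grow polynomially in $n$, let $D$ be polylogarithmic, and ignore logarithmic factors. There are two phases.

1. If $d\le n^{r/(2r-2)}$, the bound is $d^{-1/r}$ and matches Theorem 1. For every rank, this covers all such sample sizes up to $n^{3/2}$.
2. For larger $d$, the bound exceeds (2) by the factor $n^{(r-2)/(4r-4)}$. For a fully observed matrix at rank three, it is $n^{-3/8}$, whereas exhaustive search achieves $n^{-1/2}$.

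**Corollary 1 (Well-specified models).** *For $r=3,4$, the prior in Theorem 2 is almost surely well specified at rank $r$. For every $r\ge3$, it is almost surely well specified at rank $4^r$, and the same lower bound holds for $\mathcal E_{4^r}$.*

Indeed, $\operatorname{sign}(P)$ is the sign of a degree-$M$ polynomial applied entrywise to $\Theta$. That matrix has rank at most $\binom{r+M}{M}\le4^r$, and it is a positive multiple of $\Theta$ when $M=1$. The gap therefore does not come from misspecification.

### 4.3 Lower bound for all polynomial-time estimators

For a prime $Q$, a *noise vector* over $\mathbb F_Q$ has independent coordinates, each equal to zero with probability $3/4$ and to a uniform nonzero element otherwise. A sequence of distributions is *pseudorandom* if polynomial-size circuits distinguish it from uniform with only negligible advantage.

**Assumption 1 (Sparse LPN).** Fix $k$ and $\delta>0$. Let $B_\ell$ be matrices over prime fields of size $\operatorname{poly}(\ell)$, with $\ell$ columns, $\operatorname{poly}(\ell)$ rows and at most $k$ nonzero entries per row. If every set of at most $\ell^\delta$ rows is linearly independent, then $B_\ell w+\text{noise}$ is pseudorandom for uniform $w$.

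**Assumption 2 (LPN).** For a uniform binary matrix $B$ with $\ell$ columns and $\operatorname{poly}(\ell)$ rows, and a uniform $w$, the pair $(B,Bw+\text{noise})$ is pseudorandom.

Assumption 2 is the usual learning-parity-with-noise assumption (Blum et al., 1993). Assumption 1 is a polynomial-security form of a conjecture of Applebaum et al. (2017). It is less standard, because it ranges over all sparse matrices with no short row dependency. We use it only for the random matrices of Section 6.6.

**Theorem 3 (Conditional lower bound).** *Fix $\gamma\in(0,1)$ and let $p=n^{-\gamma}$. Let $F\in[-1,1]^{n\times n}$ be computed from $Y$ in randomized polynomial time. The following hold for all sufficiently large $n$.*

*(a) Under Assumption 1, for every fixed $r\ge32/\gamma^2$,*
$$\sup_P\mathbb E\,\mathcal E_r(F)\ge c_r\,n^{-16/(\gamma r)}.$$

*(b) Under Assumption 2, for every fixed $\eta\in(0,\gamma)$ and $r=\lceil n^\eta\rceil$,*
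$$\sup_P\mathbb E\,\mathcal E_r(F)\ge\frac1{80r}.$$

Theorem 1 gives $C_rn^{-(1-\gamma)/r}$ in this setting. Under Assumption 1, the best polynomial-time rate is thus $n^{-\Theta(1/r)}$, with constants in the exponent depending only on $\gamma$. The exponent in (2) does not depend on the rank. Part (a) allows the degree of the running time to depend on $r$.

## 5 Concluding remarks

The number of low-rank sign patterns governs the statistical cost of prediction. Our results indicate that the cost for efficient methods is governed by how well these patterns can be approximated by matrices of small nuclear norm. The two costs nearly agree at rank two and separate at rank three.

Several questions remain. Theorems 1 and 2 do not match when $d>n^{r/(2r-2)}$. The exact exponent $1/r$ is proved optimal only against low-degree estimators, and it would be valuable to derive it by a reduction. For well-specified models of large rank $r$, our bounds place the exponent between $1/r$ and $O(1/\log r)$. Finally, our lower bounds use non-monotone links and say nothing about noiseless labels.

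## 6 Proofs

### 6.1 Proof of Lemma 1

Any $m$ hyperplanes through the origin cut $\mathbb R^r$ into at most $C_rm^{r-1}$ open cells. The rows of $S$ therefore show at most $C_rm^{r-1}$ patterns on any $m$ columns. For a family with this growth and $r\ge3$, the packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14) states that any subfamily with pairwise Hamming distances greater than $\varepsilon n$ has at most $C_r\varepsilon^{-(r-1)}$ members. The same bound holds for $r=2$. In that case each sign changes twice as a latent row vector turns once around the circle, so all rows lie on a closed walk of Hamming length $2n$.

For $k\ge0$, choose a maximal subfamily of this kind with $\varepsilon=2^{-k}$. Form $S_k$ by replacing each row of $S$ with a nearest member. Then $S_k$ has rank at most $C_r2^{k(r-1)}$ and differs from $S$ in at most $2^{-k}n^2$ entries. We have $\|S_0\|_*=n$, and for $k\ge1$,
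$$\|S_k-S_{k-1}\|_*\le\sqrt{\operatorname{rank}(S_k-S_{k-1})}\;\|S_k-S_{k-1}\|_{\rm F}\le C_r\,n\,2^{k(r-2)/2}.$$
Take $S'=S_K$ with $K=\lceil\log_2(1/\delta)\rceil$ and sum over $k\le K$. ∎

### 6.2 Proof of Theorem 1

Consider a graph on $2n$ vertices with independent edges of probability at most $p$, where $np\ge\log n$. By Lei and Rinaldo (2015, Theorem 5.2), its adjacency matrix is within $C\sqrt{np}$ of its mean in spectral norm with probability at least $1-1/(2n)$. Apply this to the bipartite graphs of positive and of negative observations. With probability at least $1-1/n$, we obtain $\|Y-pP\|\le\lambda$.

On this event, duality of the spectral and nuclear norms gives, for every sign matrix $S'$,
$$\begin{aligned}
pn^2\langle\widehat F,P\rangle&\ge\operatorname{tr}(\widehat F^\top Y)-\lambda\|\widehat F\|_*\\
&\ge\operatorname{tr}(S'^\top Y)-\lambda\|S'\|_*-1\\
&\ge pn^2\langle S',P\rangle-2\lambda\|S'\|_*-1.
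\end{aligned}$$
Let $S$ attain the maximum in (1), and take $S'$ from Lemma 1. Since $\langle S-S',P\rangle\le2\delta$,
$$\mathcal E_r(\widehat F)\le\delta+\frac{C_0\|S'\|_*}{n\sqrt d}+\frac1{nd}.$$
The choice $\delta=d^{-1/r}$ gives both bounds. ∎

### 6.3 Proof of Lemma 2

The law of $\Theta_{ij}$ is a convolution with a Gaussian, so it has a bounded continuous density $h$ with $h(0)>0$. Since $\psi$ is odd and integrable, dominated convergence gives
$$q\,\mathbb E\big[\psi(q\Theta_{ij})\operatorname{sign}(\Theta_{ij})\big]=\int\psi(t)\operatorname{sign}(t)h(t/q)\,dt\ \longrightarrow\ 2h(0)\int_0^\infty\psi(t)\,dt$$
as $q\to\infty$. By Fubini's theorem and the Riemann–Lebesgue lemma,
$$\int_0^\infty\psi(t)\,dt=\lim_{T\to\infty}\int\frac{\phi(\xi)}{\xi}\,(1-\cos\xi T)\,d\xi=\int\frac{\phi(\xi)}\xi\,d\xi>0.\qquad∎$$

### 6.4 Proof of Lemma 3

#### 6.4.1 A large triangular submatrix

We need a combinatorial fact. It is a variant of a bound on zero forcing numbers due to Barrett et al. (2014).

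**Lemma 4.** *Let $G$ be a connected loopless multigraph with $v$ vertices, cycle rank $g$ and $b$ bridges. There is a list of at least $v-1-g-b$ distinct edges $u_1w_1,u_2w_2,\dots$ such that*

*(i) no listed edge is a bridge or is parallel to another edge of $G$;*

*(ii) $u_k$ is not adjacent to $w_l$ whenever $k<l$.*

*Proof.* We maintain one more property: (iii) if $w_k=u_l$, then $k<l$.

Build $G$ from a single vertex by adding its blocks one at a time, so that each new block $H$ meets the preceding graph in one vertex $c$. The quantities $v-1$, $g$ and $b$ are additive over blocks. If $H$ has two vertices, it is a bridge or a bundle of parallel edges. Then $v_H-1-g_H-b_H\le0$, and we add nothing to the list.

Otherwise $H$ is 2-connected. Pick a neighbor $c'$ of $c$ in $H$. By the $st$-numbering theorem (Lempel et al., 1967), the vertices of $H$ can be ordered with $c'$ first and $c$ last, so that every other vertex has both an earlier and a later neighbor. For $w\notin\{c',c\}$, call its earliest neighbor its *parent*. One edge from each such $w$ to its parent, together with one edge $c'c$, forms a spanning tree of $H$.

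For every vertex $u$ that has a child, choose one child $w$. Discard the pair if $u$ and $w$ are joined by more than one edge. List the remaining pairs in increasing order of $u$. Property (i) is clear. Property (ii) holds because $u_l$ is the earliest neighbor of $w_l$, and (iii) holds because parents precede their children. No listed pair contains $c$.

Suppose that $u\ne c$ starts no listed pair. If its pair was discarded, then $u$ is the earlier end of a non-tree edge. If $u$ has no child, then $u\ne c'$, since the second vertex is a child of $c'$. Its edge to a later neighbor is then again a non-tree edge. Different vertices $u$ give different edges, and there are $g_H$ non-tree edges. So at least $v_H-1-g_H$ pairs are listed.

Insert these pairs into the old list immediately after the pair with $w_k=c$, or at the beginning if there is no such pair. By (iii), no earlier pair has $u_k=c$. No later pair has $w_k=c$, since (ii) makes the $w_k$ distinct. As $c$ is the only old vertex adjacent to a new one, properties (i)–(iii) are preserved. ∎

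#### 6.4.2 The moment integral

Moments factor over connected components, so assume that $G$ is connected. If it has $v$ vertices, then $v-1=m-g$.

Since $\phi$ is odd, $\psi(qt)=-\mathrm iq^{-1}\int\phi(\xi/q)e^{\mathrm i\xi t}\,d\xi$. Give each edge $f$ a frequency $\xi_f$. Let $z\in\mathbb R^v$ have coordinates $z_w=\sum_{f\ni w}\xi_f$, and let $\Xi_{ij}$ be the sum of the frequencies on the edges joining row $i$ to column $j$. For independent standard Gaussian vectors $x,y$, we have $\mathbb Ee^{\mathrm ix^\top\Xi y}=\det(I+\Xi\Xi^\top)^{-1/2}$. Integrating out all latent variables gives
$$\Big|\mathbb E\prod_fP_f\Big|\le\Big(\frac aq\Big)^m\int_{\mathbb R^m}\prod_f|\phi(\xi_f/q)|\ e^{-\|z\|^2/2}\,\det(I+\Xi\Xi^\top)^{-\nu}\,d\xi.\tag{5}$$
Put $\omega(t)=|\phi(t)|\max\{1,|t|^{-\nu}\}$. This function is bounded and integrable because $M\ge\nu$. We extract a factor $q^{-\nu}$ from each edge listed in Lemma 4 and from each bridge.

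*Listed edges.* Let $T$ be the set of listed edges, and let
$$A=\begin{pmatrix}0&\Xi\\ \Xi^\top&0\end{pmatrix}.$$
The submatrix $(A_{u_kw_l})_{k,l}$ is triangular with diagonal $(\xi_f)_{f\in T}$. By the Cauchy–Binet formula, $\det(I+AA^\top)$ is the sum of the squares of all minors of $A$, including the empty one. Hence
$$\det(I+\Xi\Xi^\top)^2=\det(I+AA^\top)\ge\prod_{f\in T}\xi_f^2.$$
Each $f\in T$ therefore contributes at most $|\phi(\xi_f/q)|\,|\xi_f|^{-\nu}\le q^{-\nu}\omega(\xi_f/q)$.

*Bridges.* On one side of a bridge $f$, add $z_w$ over the row vertices and subtract $z_w$ over the column vertices. Every frequency except $\xi_f$ cancels, so $|\xi_f|\le\sqrt v\,\|z\|$. Thus
$$|\phi(\xi_f/q)|\le q^{-\nu}\,\omega(\xi_f/q)\,(v\|z\|^2)^{\nu/2}.$$
There are $b\le m$ bridges and $v\le2m$ vertices. Maximizing over $\|z\|$ gives
$$(v\|z\|^2)^{\nu b/2}e^{-\|z\|^2/4}\le(4\nu m^2)^{\nu m/2}.$$

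*Integration.* On every other edge use $|\phi|\le\omega$. Lemma 4 gives $|T|+b\ge m-2g$, so the right side of (5) is at most
$$(a/q)^m\,q^{-\nu(m-2g)}\,(4\nu m^2)^{\nu m/2}\int\prod_f\omega(\xi_f/q)\,e^{-\|z\|^2/4}\,d\xi.$$
Fix a rooted spanning tree and hold the $g$ non-tree frequencies fixed. The map from the tree frequencies to the non-root coordinates of $z$ is affine and triangular with unit diagonal. The last integral is therefore at most $(\sqrt{4\pi}\,\|\omega\|_\infty)^{v-1}(q\|\omega\|_1)^g$. The total exponent of $q$ is
$$-m-\nu(m-2g)+g=-rm/2+(r-1)g.$$
Since $\nu\ge1/2$, the remaining constants can be absorbed into $(K_rm)^{\nu m}$. ∎

### 6.5 Proof of Theorem 2

#### 6.5.1 Choice of parameters

Set
$$\tau=\frac1{12D\sqrt d},\qquad\sigma=\frac{\tau}{(2K_rD)^{r/2}},\qquad q=\min\big\{(2\sigma)^{-2/r},\,n^{1/(2r-2)}\big\},\qquad a=\sigma q^{r/2}.$$
Then $a\le1/2$ and $J^2\le n$, and $\sigma$ is a constant multiple of $N^{-1/2}$. Since $n\ge d\ge C_r$, the value of $q$ is large enough for Lemma 2. That lemma yields
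$$\mathbb E\max_{S\in\mathcal S_r}\langle S,P\rangle\ge c_r\sigma q^\nu\ge c_r\min\Big\{N^{-1/r},\,N^{-1/2}n^{\frac{r-2}{4r-4}}\Big\}.\tag{6}$$
It remains to prove that $\mathbb E\langle F,P\rangle\le2\tau$.

#### 6.5.2 Reduction to cumulants

This step is the argument of Schramm and Wein (2022), written out for our observation model. Fix an entry $f_0$ and condition on $\Omega$. Write
$$F_{f_0}=\sum_{\alpha\subseteq\Omega,\ |\alpha|\le D}c_\alpha L^\alpha,\qquad L^\alpha=\prod_{f\in\alpha}L_f.$$
For a set of entries $\beta$, let $\kappa_\beta$ be the joint cumulant of $P_{f_0}$ and $(P_f)_{f\in\beta}$. Put $h_\beta=\sum_{\alpha\supseteq\beta}c_\alpha\mathbb EP^{\alpha\setminus\beta}$. The moment-cumulant identity
$$\mathbb E[P_{f_0}P^\alpha]=\sum_{\beta\subseteq\alpha}\kappa_\beta\,\mathbb EP^{\alpha\setminus\beta}$$
gives $\mathbb E[F_{f_0}P_{f_0}\mid\Omega]=\sum_\beta\kappa_\beta h_\beta$.

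Because $|P_f|\le1/2$, the labels can be generated as follows. Draw independent uniform signs $R_f$. With probability $1/2$ set $L_f=R_f$, and otherwise draw $L_f$ with mean $2P_f$. Given $P$ and $R$, the labels are independent with means $P_f+R_f/2$. Hence
$$\mathbb E[F_{f_0}\mid R,\Omega]=\sum_\beta2^{-|\beta|}h_\beta R^\beta,$$
and Jensen's inequality gives $\mathbb E[F_{f_0}^2\mid\Omega]\ge\sum_\beta4^{-|\beta|}h_\beta^2$.

Apply the Cauchy–Schwarz inequality over $\beta\subseteq\Omega$ and then over $\Omega$. Since $\mathbb P(\beta\subseteq\Omega)=p^{|\beta|}$,
$$\big(\mathbb EF_{f_0}P_{f_0}\big)^2\le\mathbb EF_{f_0}^2\sum_{|\beta|\le D}(4p)^{|\beta|}\kappa_\beta^2.\tag{7}$$

#### 6.5.3 Summing the cumulants

Let $|\beta|=k\le D$, and let $G_\beta$ consist of $\beta$ and an additional copy of $f_0$. It has $m=k+1\le2D$ edges. If $G_\beta$ is disconnected, its components involve independent latent variables, so $\kappa_\beta=0$.

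Otherwise let $g$ be its cycle rank. Summing over partitions $\pi$ of its edges,
$$\kappa_\beta=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{H\in\pi}\mathbb E\prod_{f\in H}P_f.$$
The cycle spaces of the parts have disjoint supports, so their dimensions add up to at most $g$. Also $\sum_\pi(|\pi|-1)!\le m^m$. Lemma 3 and $\nu+1=r/2$ now give
$$|\kappa_\beta|\le m^m(K_rm)^{\nu m}\sigma^mJ^g\le\tau^{k+1}J^g.$$

The graph $G_\beta$ has $k+2-g\le3D$ vertices, two of which are fixed by $f_0$. For given $k$ and $g$, there are thus at most $(2n)^{k-g}(3D)^{2k}$ choices of $\beta$. Using $72D^2d\tau^2=1/2$ and $J^2\le n$,
$$\sum_{|\beta|\le D}(4p)^{|\beta|}\kappa_\beta^2\le\tau^2\sum_{k\ge0}\big(72D^2d\tau^2\big)^k\sum_{g\ge0}\Big(\frac{J^2}{2n}\Big)^g\le4\tau^2.$$
Averaging (7) over $f_0$ and using $\mathbb E\langle F,F\rangle\le1$, we obtain $\mathbb E\langle F,P\rangle\le2\tau\le d^{-1/2}$. Together with (1) and (6), this proves the theorem. ∎

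### 6.6 Proof of Theorem 3

We turn a predictor into a distinguisher, as in Daniely et al. (2013). The correlation between thresholds and periodic functions is used as in Kalai et al. (2008). Generators in which each output reads two blocks of the seed were studied by Barak et al. (2018).

#### 6.6.1 From prediction to distinguishing

Let $h=\lfloor(r-1)/2\rfloor$ and let $Q$ be prime. Fix vectors $\alpha_j,\beta_i\in\{0,\dots,Q-1\}^h$, and draw $u_i,v_j$ independently and uniformly from the same set. Define the integer matrix
$$Z_{ij}=u_i^\top\alpha_j+\beta_i^\top v_j\in[0,2hQ^2],$$
which has real rank at most $2h$. Let $b_{ij}=Z_{ij}+\text{noise}$ modulo $Q$, and draw $L_{ij}$ with conditional mean $\cos(2\pi b_{ij}/Q)$. Given $Z$, the labels are independent with means
$$P_{ij}=\rho\cos(2\pi Z_{ij}/Q),\qquad\rho=\frac34-\frac1{4(Q-1)}\ge\frac12.$$
Each $Z_{ij}$ is either uniform modulo $Q$ or identically zero. Therefore $\mathbb E|P_{ij}|\ge\rho\,\mathbb E\cos^2(2\pi Z_{ij}/Q)\ge1/4$.

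On the range of $Z$, the cosine changes sign at the non-integers $\theta_k=(2k-1)Q/4$, $1\le k\le4hQ$. Thus
$$\operatorname{sign}(P_{ij})=1+\sum_{k=1}^{4hQ}(-1)^k\operatorname{sign}(Z_{ij}-\theta_k).$$
This writes $\operatorname{sign}(P)$ as a sum of at most $5hQ$ members of $\mathcal S_r$, so $\mathbb E\max_{S\in\mathcal S_r}\langle S,P\rangle\ge1/(20hQ)$.

Suppose that, for infinitely many $n$,
$$\sup_P\mathbb E\,\mathcal E_r(F)\le\frac1{80hQ}.\tag{8}$$
Then $\mathbb E\langle F,P\rangle\ge1/(40hQ)$.

Draw $\Omega$ and an independent uniform entry $f_0$, and put $\Omega'=\Omega\cup\{f_0\}$. Given $(b_f)_{f\in\Omega'}$, the distinguisher generates labels and computes $F$ from those in $\Omega$. It accepts with probability $(1+F_{f_0}L_{f_0})/2$ if $f_0\notin\Omega$, and with probability $1/2$ otherwise. Rounding all probabilities to $n$ bits has a negligible effect.

For uniform $b$, the acceptance probability is $1/2$. For $b$ generated as above, it exceeds $1/2$ by at least
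$$\frac12\big(\mathbb E\langle F,P\rangle-p\big)\ge\frac1{80hQ}-\frac p2.\tag{9}$$

#### 6.6.2 Proof of part (a)

Choose a prime $Q$ between $n^{16/(\gamma r)}$ and twice that number, and draw all $\alpha_j,\beta_i$ independently and uniformly. Since $Q\le2n^{\gamma/2}$, the advantage (9) is at least $c_r/Q$ for large $n$.

Modulo $Q$, the map $(u,v)\mapsto(Z_f)_{f\in\Omega'}$ is linear. Its matrix $B$ has $2hn$ columns and at most $2h$ nonzero entries per row. Put
$$\Delta=\lceil2/\gamma\rceil,\qquad\delta=\frac{\gamma}{4(\Delta+1)}.$$
We claim that, with probability $1-O(1/n)$, every set of at most $n^\delta$ rows of $B$ is linearly independent.

First, $\Delta+1\le4/\gamma\le r/8$, so $h-\Delta\ge r/4$. The probability that some $\Delta$ of the $\alpha_j$ are dependent over $\mathbb F_Q$ is at most $n^\Delta Q^{\Delta-h}\le1/n$. The same holds for the $\beta_i$. Exclude these two events.

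A dependency $(\xi_f)$ among the rows of $B$ satisfies
$$\sum_j\xi_{ij}\alpha_j=0\quad\text{for all }i,\qquad\sum_i\xi_{ij}\beta_i=0\quad\text{for all }j.$$
Its support is therefore a bipartite graph of minimum degree at least $\Delta+1$. If it has at most $n^\delta$ edges, its number $t$ of vertices lies between $2(\Delta+1)$ and $n^\delta$.

Any fixed $k$ entries lie in $\Omega'$ with probability at most $p^k+kp^{k-1}n^{-2}\le(2p)^k$. For large $n$ we have $2pt^2\le1$ in the range above, so the probability that $\Omega'$ contains such a graph is at most
$$\sum_{2(\Delta+1)\le t\le n^\delta}(2n)^t(2pt^2)^{(\Delta+1)t/2}\le\sum_{t\ge2(\Delta+1)}\big(2^{\Delta+2}n^{-\gamma/4}\big)^t=O(1/n).$$
This proves the claim.

Since $1/n=o(1/Q)$, averaging gives a fixed choice of $(\alpha,\beta,\Omega,f_0)$ for which $B$ has the claimed property and the advantage is still at least $c_r/Q$. This contradicts Assumption 1. Hence (8) fails for all large $n$, which proves (a).

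#### 6.6.3 Proof of part (b)

Take $Q=2$, $\beta_i=0$ and uniform $\alpha_j$. Each row of $b$ is then an LPN instance of dimension $h$ with $n=\operatorname{poly}(h)$ samples. The rows share a coefficient matrix and have independent secrets. Replacing them with uniform rows one at a time shows that $b$ is pseudorandom under Assumption 2.

Since $\eta<\gamma$, we have $p=o(1/h)$, so the advantage (9) is inverse polynomial. Hence (8) again fails for all large $n$. The bound $1/(160h)\ge1/(80r)$ completes the proof. ∎
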